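\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}\newcommand{\av}{\mathbf{a}}
\newcommand{\CC}{\mathbf{C}}\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}\newcommand{\GG}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}\newcommand{\Pj}{\mathbf{P}}
\newcommand{\be}{\boldsymbol{\beta}}\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\al}{\boldsymbol{\alpha}}\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cJ}{\mathcal{J}}
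\newcommand{\cK}{\mathcal{K}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Sharp False Discovery Bounds and High SNR Error Floors for Hyperparameter Free Covariance Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support estimator is high signal to noise ratio (SNR) consistent if its error probability vanishes with the noise. Kallummil and Kalyani obtained this property from a greedy algorithm with no hyperparameters. They left it open for the established hyperparameter free methods, sparse Bayesian learning (SBL) and SPICE. This article shows that their result does not extend to these methods and measures the failure. We study covariance models with one variance per column and one common noise variance, all fitted to the data. Take an $n\times p$ Gaussian design, a $k_0$-sparse signal, and any differentiable fitting criterion whose gradient never vanishes. At every SNR, outside an event of exponentially small probability, each global minimizer either sets the noise variance to zero and selects at least $n$ columns, or selects a fraction at least $0.3173-\epsilon$ of the irrelevant columns. The constant is optimal, because the number of false discoveries of SPICE is exactly binomial below $n-k_0$. For Gaussian designs with $p\geq3.16n$ and $k_0=o(n)$, the global minimizers of SBL and SPICE interpolate the noise with probability tending to one. For any fixed design meeting mild rank conditions, globally minimized SBL has a high SNR error floor of at least $0.3173$. Weaker bounds cover all stationary points of SBL and SPICE on Gaussian and restricted isometry designs.
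\end{abstract}

\section{Introduction}
This article concerns the underdetermined regression model
\begin{equation}\label{model}
\y=\X\be+\w .
\end{equation}
The design $\X\in\RR^{n\times p}$ has $p>n$ nonzero columns $\x_1,\dots,\x_p$, and the noise is $\w\sim\mathcal{N}(\mathbf{0},\sigma^2\I)$ with $\sigma>0$. The fixed vector $\be$ has support $\cS$ of size $k_0$, and we assume $1\leq k_0\leq n-2$ throughout. The task is to find $\cS$ from $\y$ and $\X$ when neither $k_0$ nor $\sigma^2$ is known. Methods that ask the user for no tuning constant at all are called hyperparameter free. The best known of them fit a covariance matrix to $\y$. We determine how well such a fit can identify $\cS$.

\subsection{Notations used}
$\|\cdot\|$ is the Euclidean or operator norm. $\X_{\cJ}$ holds the columns indexed by $\cJ$, and $\col(\cdot)$ is a column space. $\Pj$ projects onto $\col(\X_{\cS})$, and $\Pj^{\perp}=\I-\Pj$. An index outside $\cS$ is \emph{false}, and $m=p-k_0$ is the number of such indices. A \emph{Gaussian design} has independent $\mathcal{N}(0,1/n)$ entries, independent of $\w$. For such a design, probabilities are over both $\X$ and $\w$. The letters $g,g_1,g_2,\dots$ denote independent standard normal variables, and
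\begin{equation}
\rho=\PP(|g|>1)=0.3173\ldots,\qquad 1/\rho=3.151\ldots
\end{equation}
$B_d$ is a squared coordinate of a uniform unit vector in $\RR^d$, so it has the Beta law with parameters $\frac12$ and $\frac{d-1}{2}$. We put $\rho_d=\PP(B_d>1/d)$, which tends to $\rho$ as $d\to\infty$. Finally, $\mathrm{bin}(t;m,q)=\binom mt q^t(1-q)^{m-t}$.

\subsection{High SNR consistency and hyperparameter free algorithms}
Write $PE=\PP(\hat{\cS}\neq\cS)$ for the error probability of an estimate $\hat{\cS}$.

\begin{defn}
An estimator is high SNR consistent (HSC) at $(\X,\be)$ if $PE\to0$ as $\sigma\to0$.
\end{defn}

This criterion was studied for model order selection in \cite{ding} and for compressive sensing with known $\sigma^2$ in \cite{hsc}. Kallummil and Kalyani \cite{kk} then introduced residual ratio minimization (RRM), a hyperparameter free way of operating orthogonal matching pursuit. RRM is HSC whenever the restricted isometry constant (RIC) satisfies $\delta_{k_0+1}<1/\sqrt{k_0+1}$. Information criteria can also be HSC without $\sigma^2$; see \cite{ebicr}. In comparing RRM with its hyperparameter free competitors, \cite{kk} points out that the HSC of SBL \cite{tipping,wipf04}, SPICE \cite{spice} and variants such as LIKES \cite{likes} had not been examined.

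The closest results on that question are the following. The condition under which SBL keeps a column is due to Faul and Tipping \cite{faul}. For orthogonal columns and a known noise variance, it implies that an irrelevant column is discarded with probability $1-\rho$ \cite{yee,aravkin}. That calculation needs the problem to separate over the columns, which cannot happen when $p>n$. Wipf and Rao \cite{wipf07} observed that the noise variance can be unidentifiable in an overcomplete model. SPICE is a square-root LASSO \cite{rojas,babu,belloni}, and the asymptotic theory of that estimator includes a regime in which it interpolates the data \cite{oymak}. Support guarantees for SBL with many measurement vectors are given in \cite{khanna}, and a large system analysis of SBL appears in \cite{xiao}.

\subsection{Contribution of this article}
Our main result is a finite sample lower bound for a whole class of estimators. It covers the global minimizers of every differentiable covariance fitting criterion with nonvanishing gradient, convex or not. On a Gaussian design, and at any SNR, these make about $\min(\rho m,n-k_0)$ false discoveries or more (Theorem \ref{thm:main}). We then compute the exact false discovery law of SPICE below $n-k_0$, which shows that $\rho$ cannot be increased (Theorem \ref{thm:exact}).

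Iterative algorithms may miss the global minimizer, so we also treat all stationary points of SBL and SPICE on Gaussian designs, with unspecified constants (Theorem \ref{thm:stat}). For fixed designs we prove high SNR error floors, one of them under the RIC condition of \cite{kk} and a lower bound on $n$ (Theorem \ref{thm:fixed}). On redundant tight frames, the local minimizers of both methods fail with probability one (Theorem \ref{thm:tight}).

\subsection{Organization of this article}
Section II defines covariance fitting. Section III states and discusses the results. Section IV evaluates them for the experiments of \cite{kk}. All proofs are in the appendices.

\section{Covariance fitting without \textit{a priori} knowledge of $\sigma^2$ or $k_0$}
Give column $j$ a variance $\gamma_j\geq0$, give the noise a variance $\nu\geq0$, and form
\begin{equation}\label{cov}
\CC=\sum_{j=1}^p\gamma_j\x_j\x_j^T+\nu\I .
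\end{equation}
A covariance fitting method minimizes a criterion $D(\CC;\y)$ over all $(\ga,\nu)$ for which $\CC$ is positive definite. It reports
\[
\hat{\cS}=\{j:\gamma_j>0\},\qquad \hat\beta_j=\gamma_j\x_j^T\al,\qquad \al=\CC^{-1}\y .
\]
Rescaling the columns does not change $\hat{\cS}$. Since $\y-\X\hat{\be}=\nu\al$, a solution with $\nu=0$ interpolates $\y$. Such a solution also has $|\hat{\cS}|\geq n$.

\begin{defn}
A criterion is \emph{regular} if it is a Borel function of $(\CC,\y)$ alone, is differentiable in $\CC$, and has gradient $\M=\nabla_{\CC}D\neq\mathbf{0}$ at every positive definite $\CC$.
\end{defn}

The two principal examples are
\begin{align}
D_{SBL}&=\log\det\CC+\y^T\CC^{-1}\y,\\
D_{SPICE}&=\tr\CC+\|\y\|^2\,\y^T\CC^{-1}\y .
\end{align}
Their gradients are $\CC^{-1}-\al\al^T$ and $\I-\|\y\|^2\al\al^T$. Each is a positive definite matrix minus a matrix of rank at most one, so each is nonzero and has at most one negative eigenvalue. LIKES with a common noise variance minimizes $D_{SBL}$, and everything we say about SBL applies to it. The least squares criterion $\|\CC-\y\y^T\|_F^2$ is regular as well.

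Excluding singular $\CC$ costs SBL and SPICE nothing. Their quadratic term is infinite unless $\y\in\col(\CC)$, and almost surely $\y$ is not in the span of fewer than $n$ columns.

A \emph{stationary point} is a point that satisfies the Karush--Kuhn--Tucker conditions. Every local minimizer is stationary. When $\nu>0$, stationarity implies
\begin{equation}\label{kkt}
\tr\M=0\qquad\text{and}\qquad\x_j^T\M\x_j\geq0\ \text{ for all }j .
\end{equation}
The next lemma collects the elementary facts that we need. Its first two parts are known.

\begin{lemma}\label{lem:known}
Suppose that $\y$ is not in the span of fewer than $n$ columns.\\
1). \cite{rojas,babu} The minimizers of $D_{SPICE}$ correspond to the minimizers $\bb$ of the square-root LASSO objective
\begin{equation}\label{sqrt}
\|\y-\X\bb\|+\lambda\sum_j\|\x_j\|\,|b_j|
\end{equation}
with $\lambda=1/\sqrt n$. The supports agree, and $\nu=0$ iff $\X\bb=\y$.\\
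2). \cite{wipf04} If SBL or SPICE has a global minimizer with $\nu>0$, then it has one with $\nu>0$ and $|\hat{\cS}|\leq n$.\\
3). At a stationary point of SBL or SPICE with $|\hat{\cS}|<n$, the vector $\uu=\al/\|\al\|$ lies in $\col([\y,\X_{\hat{\cS}}])$ and satisfies
\begin{equation}\label{flat}
(\x_j^T\uu)^2\leq\frac{\|\x_j\|^2}{n-|\hat{\cS}|}\quad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}This is proved in Appendix A.\end{proof}

\section{Limits of covariance fitting techniques}
The obstruction is visible in (\ref{kkt}). Fitting $\nu$ makes the derivative of $D$ vanish in the direction $\I$. An irrelevant Gaussian column offers the direction $\x_j\x_j^T$, whose mean is a multiple of $\I$. The derivative in that direction is therefore a centered quadratic form, however small the noise is. Such a form is negative with a probability that no choice of criterion can make small.

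\begin{lemma}\label{lem:quad}
For every nonzero $\av\in\RR^n$,
\begin{equation}
\PP\Big(\sum_i a_ig_i^2\leq\sum_ia_i\Big)\leq1-\rho .
\end{equation}
In particular, if $\M\neq\mathbf{0}$ is symmetric with $\tr\M=0$ and $\x\sim\mathcal{N}(\mathbf{0},\I)$, then $\PP(\x^T\M\x\geq0)\leq1-\rho$.
\end{lemma}
\begin{proof}This is proved in Appendix B.\end{proof}

For coefficients of one sign, extremal probabilities of this kind were found by Sz\'ekely and Bakirov \cite{szekely}, whose variational approach we follow. For arbitrary signs, \cite{he} proves the inequality with $3/100$ in place of $\rho$. We give a proof because we know of no reference for the sharp constant in that case. Taking $\M=\diag(1-d,1,\dots,1)$ in dimension $d\geq2$ shows that $\rho_d\geq\rho$.

\subsection{A lower bound for every regular criterion}
\begin{thm}\label{thm:main}
Let $\X$ be a Gaussian design, $D$ a regular criterion, and $t$ an integer with $0\leq t\leq\rho m$. Let $\cE_t$ be the event that some global minimizer has $\nu>0$ and selects at most $t$ false indices. Then, for every $\be$ and $\sigma$,
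\begin{equation}\label{main}
\PP(\cE_t)\leq(1+t/\rho)\,\mathrm{bin}(t;m,\rho).
\end{equation}
\end{thm}

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{thm:main}, fix $0<\epsilon<\rho$ and put $\eta=(m+1)e^{-2\epsilon^2m}$.\\
1). With probability at least $1-\eta$, every global minimizer either has $\nu=0$ or selects more than $(\rho-\epsilon)m$ false indices.\\
2). An estimator that returns a global minimizer has $PE\geq1-(1-\rho)^m$ at every SNR. The set of designs on which it is HSC at $\be$ has probability at most $(1-\rho)^m$.\\
3). If $n\leq(\rho-\epsilon)m$ and $D$ is $D_{SBL}$ or $D_{SPICE}$, then with probability at least $1-\eta$ every global minimizer has $\nu=0$.
\end{cor}
\begin{proof}Both results are proved in Appendix C.\end{proof}

\begin{remark}
When $n$ is a large multiple of $k_0^2\log p$, most Gaussian designs satisfy the RIC condition under which RRM is HSC. By part 2), a globally minimized regular criterion is HSC on at most an exponentially small share of the same designs.
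\end{remark}

\subsection{SPICE attains the lower bound}
For the square-root LASSO, the inequality of Theorem \ref{thm:main} has an exact counterpart.

\begin{thm}\label{thm:exact}
Let $\X$ be a Gaussian design and $0<\lambda<1$. Let $V$ be the least number of false indices selected by a minimizer of (\ref{sqrt}), and put $q=\PP(B_n>\lambda^2)$. For every $\be$ and $\sigma$,
\begin{equation}\label{exact}
\PP(V=t)=\mathrm{bin}(t;m,q),\qquad 0\leq t<n-k_0 .
\end{equation}
On $\{V<n-k_0\}$, the minimizer is almost surely unique and has a nonzero residual. For SPICE, $q=\rho_n$.
\end{thm}
\begin{proof}This is proved in Appendix D.\end{proof}

Thus $\min(V,n-k_0)$ is a binomial variable capped at $n-k_0$. Its law involves neither the SNR nor the nonzero values of $\be$.

\begin{remark}\label{rem:sharp}
Let $n\to\infty$ with $k_0/n\to0$ and $p/n\to\kappa$. If $\kappa<1/\rho$, then (\ref{exact}) shows that SPICE has $\nu>0$ with probability tending to one, and that $V/m\to\rho$ in probability. So $\rho$ is the best constant in Corollary \ref{cor:main}. Since $\rho_n\to\rho$, the right side of (\ref{main}) is also attained up to a factor $e^{o(n)}$. If $\kappa>1/\rho$, then part 3) of the corollary gives $\nu=0$ with probability tending to one. SPICE therefore begins to interpolate exactly at $\kappa=3.151\ldots$, and globally minimized SBL begins no later.
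\end{remark}

\subsection{Stationary points}
$D_{SBL}$ is not convex, and one might hope that some local minimizer is sparser than the global one. The gain is at most a constant factor.

\begin{thm}\label{thm:stat}
There are absolute constants $c,c'>0$ such that, for a Gaussian design, each statement below holds with probability at least $1-e^{-cp}$.\\
1). If $k_0\leq cn$, then every stationary point of SBL or SPICE selects more than $cn$ false indices.\\
2). If $p\geq c'n$, then for all $\y\in\RR^n$ simultaneously, every stationary point of SBL or SPICE has $\nu=0$.
\end{thm}
\begin{proof}This is proved in Appendix E.\end{proof}

\subsection{Fixed design matrices}
We now fix $\X$, as in the HSC theorems of \cite{kk}. Recall that $\delta_k$ is the least $\delta$ for which every Gram matrix of $k$ columns has its eigenvalues in $[1-\delta,1+\delta]$.

\begin{thm}\label{thm:fixed}
1). Suppose that $\X_{\cS}$ has full column rank and that some column of $\X$ is outside $\col(\X_{\cS})$. Any estimator that returns a global minimizer of $D_{SBL}$ satisfies
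\begin{equation}\label{floor}
\liminf_{\sigma\to0}PE\geq\rho_{n-k_0}\geq\rho .
\end{equation}
For all $n$, $p$ and $k_0$, there is such a design with $PE\to\rho_{n-k_0}$.\\
2). Suppose that the columns have unit norm, that $\delta_{k_0+1}<1/\sqrt{k_0+1}$, and that
\[
R=(1-\delta_{k_0+1})(n-k_0)-k_0>4 .
\]
Any estimator that returns a stationary point of SBL or SPICE satisfies, for every $\sigma$,
\begin{equation}
PE\geq\PP(B_{n-k_0}>4/R)>0 .
\end{equation}
\end{thm}
\begin{proof}This is proved in Appendix F.\end{proof}

Many designs used in practice are tight frames. Examples are unions of orthonormal bases and subsets of the rows of an orthogonal matrix. On these designs the failure is certain.

\begin{thm}\label{thm:tight}
Suppose that no two columns are parallel and that $\sum_jc_j\x_j\x_j^T=\I$ for some $c_1,\dots,c_p>0$. For every $\y$, every local minimizer of $D_{SBL}$ has $\nu=0$. Almost surely, every stationary point of $D_{SPICE}$ selects at least $n-1$ indices. In both cases $PE=1$ at every SNR.
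\end{thm}
\begin{proof}This is proved in Appendix G.\end{proof}

\subsection{The lower bounds: A discussion}
\begin{remark}
The counting in Appendices C and D is adapted from the scenario optimization and sample compression arguments of Campi and Garatti \cite{campi08,campi23}. Those arguments relate the number of samples that determine a solution to the unknown probability that a new sample changes it. Here the relation is used in reverse. Fitting $\nu$ forces that probability to be at least $\rho$, and for the square-root LASSO it fixes the probability exactly. The number of selected columns then follows.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} uses model (\ref{model}) only through the independence of the false columns from the data and $\X_{\cS}$. The theorem therefore holds for any noise law independent of $\X$. It also holds for regular criteria built from several measurement vectors. The Gaussian likelihood of fewer than $n$ vectors is one such criterion, because their sample covariance is singular and cannot equal $\CC$.
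\end{remark}

\begin{remark}
The results concern the model (\ref{cov}) and the support that the fit itself returns. They do not cover a user supplied $\nu$, hyperpriors on $\ga$, a separate noise variance for each observation, or pruning after the fit. They do not assert that the false coefficients are large. We have not determined whether SBL begins to interpolate strictly before $p/n=1/\rho$.
\end{remark}

\section{Numerical Illustration}
The experiments of \cite{kk} use $n=32$, $p=64$ and $k_0=3$, with two designs. The values below come from the theorems; no simulation is involved.

The first design joins an identity matrix and a normalized Hadamard matrix. RRM is HSC on it \cite{kk}. It is a tight frame, so by Theorem \ref{thm:tight} the local minimizers of SBL and SPICE have $PE=1$ at every SNR.

The second design is Gaussian, with $m=61$. By Corollary \ref{cor:main}, a global minimizer of any regular criterion finds $\cS$ with probability at most $(1-\rho)^{61}<10^{-10}$. By Theorem \ref{thm:exact}, the false discoveries of SPICE follow the binomial law with $61$ trials and $\rho_{32}\approx0.325$ on the values $0,\dots,28$. SPICE thus typically selects about $20$ irrelevant columns, whatever the SNR.

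\section{Conclusion}
The HSC of RRM is not shared by SBL, LIKES or SPICE with a fitted common noise variance. On Gaussian designs, the global minimizer of any other regular criterion fails too. With high probability it either sets the noise variance to zero or selects at least about $31.7\%$ of the irrelevant columns, and SPICE attains this fraction. Exact support recovery on such designs needs something beyond minimizing a regular criterion, such as the comparison of residual ratios made by RRM.

\section*{Appendix A: Proof of Lemma \ref{lem:known}}
\begin{proof}
1). With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, weighted least squares gives
\[
\y^T\CC^{-1}\y=\min_{\bb}\Big\{\frac{\|\y-\X\bb\|^2}{\nu}+\sum_j\frac{b_j^2}{\gamma_j}\Big\}.
\]
Insert this in $D_{SPICE}$ and minimize over $(\ga,\nu)$ first. The optimal values are $\gamma_j=\|\y\||b_j|/\|\x_j\|$ and $\nu=\|\y\|\|\y-\X\bb\|/\sqrt n$. The hypothesis on $\y$ makes the resulting $\CC$ positive definite. What remains is $2\sqrt n\|\y\|$ times (\ref{sqrt}).

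2). Suppose that a minimizer has $\nu>0$ and $|\hat{\cS}|>n$. There are numbers $d_j$, $j\in\hat{\cS}$, not all zero, such that $\De=\sum_jd_j\x_j\x_j^T$ satisfies the $n$ equations $\De\al=\mathbf{0}$. Then $(\CC+s\De)\al=\y$, so the quadratic term of $D$ does not depend on $s$. The other term is concave in $s$. A concave function with an interior minimum is constant. We may therefore vary $s$ until some $\gamma_j$ reaches zero, and repeat.

3). Since $|\hat{\cS}|<n$, we have $\nu>0$. The identity $\nu\al=\y-\X\hat{\be}$ gives the first claim. For SBL, (\ref{kkt}) gives
\begin{gather*}
(\x_j^T\al)^2\leq\x_j^T\CC^{-1}\x_j\leq\|\x_j\|^2/\nu,\\
\|\al\|^2=\tr\CC^{-1}\geq(n-|\hat{\cS}|)/\nu .
\end{gather*}
For SPICE, it gives $\|\y\|^2(\x_j^T\al)^2\leq\|\x_j\|^2$ and $\|\y\|^2\|\al\|^2=n$. Division yields (\ref{flat}) in both cases.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:quad}}
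We use two published facts. First, every self-decomposable law is unimodal \cite{yamazato}. Gamma laws are self-decomposable, and the class is closed under real scalings and independent sums, so $\sum_ia_ig_i^2$ is unimodal. Second, a log-concave density on $\RR$ puts mass at least $1/e$ on each side of its mean \cite[Lemma 5.4]{lovasz}.

\begin{proof}
Put $Q=\sum_ia_ig_i^2$, $s=\sum_ia_i$ and $H(\av)=\PP(Q\leq s)$. Since $Q$ has no atoms, $H$ is continuous on $\RR^n\setminus\{\mathbf{0}\}$. It is invariant under positive scaling, so it attains its maximum. Take a maximizer and delete its zero entries, leaving $d$ entries. If $d=1$, then $H$ equals $\rho$ or $1-\rho$. It suffices to rule out $d\geq2$.

Suppose that $d\geq2$. The case $d=2$, $s=0$ has $H=1/2<1-\rho$ and is not a maximum. In all other cases, the density $f(x)$ of $Q$ is jointly continuous in the coefficients and in $x$ near $(\av,s)$. For $d\geq3$, this holds because the characteristic function is integrable, locally uniformly in $\av$. For $d=2$ and $x>0$, it follows from the polar formula
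\[
\PP(Q>x)=\frac1{2\pi}\int_{\{h>0\}}e^{-x/(2h(\omega))}\,d\omega,
\]
where $h(\omega)=a_1\cos^2\omega+a_2\sin^2\omega$ on $[0,2\pi)$. The case $x<0$ is symmetric.

Let $E$ be an independent exponential variable of mean one, and let $f_i$ be the density of $Q+2a_iE$. It is jointly continuous, again by Fourier inversion. Weighting the $\chi^2_1$ density by its argument gives the $\chi_3^2$ density, which is the law of $g_i^2+2E$. Hence, for a smooth test function $\phi$,
\[
\frac{\partial}{\partial a_i}\EE\phi(Q)=\EE[g_i^2\phi'(Q)]=\EE\phi'(Q+2a_iE).
\]
This says that $\partial\PP(Q\leq x)/\partial a_i=-f_i(x)$. It follows that $\partial H/\partial a_i=f(s)-f_i(s)$. At the maximizer, therefore,
\begin{equation}\label{crit}
\int_0^\infty\big[f(s-2a_iv)-f(s)\big]e^{-v}\,dv=0\quad\text{for all }i .
\end{equation}

We claim that (\ref{crit}) forces all $a_i$ to be equal. These equations are unchanged when $\av$ is replaced by $-\av$, so we may assume that $s$ is not to the right of a mode of $f$. The mean $s$ is interior to the support of $Q$, so $f(s)>0$. If $a_i>0$, the integrand in (\ref{crit}) is nonpositive, and it is negative for large $v$. Thus every $a_i$ is negative.

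By unimodality, there is a $v_0\geq0$ such that $f(s+v)-f(s)$ is nonnegative on $(0,v_0)$ and negative on $(v_0,\infty)$. The function
\[
\theta\longmapsto\int_0^\infty\big[f(s+v)-f(s)\big]e^{-\theta(v-v_0)}\,dv
\]
is then strictly increasing on $(0,\infty)$. By (\ref{crit}), it vanishes at each $\theta=1/(2|a_i|)$. This proves the claim.

So $Q$ is a multiple of a $\chi^2_d$ variable. This law is log-concave for $d\geq2$, which gives $H\leq1-1/e<1-\rho$ and contradicts maximality. The matrix statement follows by taking $\av$ to be the eigenvalues of $-\M$.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\begin{proof}
Put $N=\lfloor t/\rho\rfloor$, so that $t\leq N\leq m$. For a set $\cK$ of $N$ false indices, let $\cE(\cK)$ be the event that some global minimizer has $\nu>0$ and $\hat{\cS}\subseteq\cS\cup\cK$. Events of this kind are projections of Borel sets, so they are measurable in the completed probability space. We first show that
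\begin{equation}\label{subset}
\PP(\cE(\cK))\leq(1-\rho)^{m-N}.
\end{equation}

Condition on $\y$ and $\X_{\cS\cup\cK}$. This fixes the restricted problem that uses only the columns in $\cS\cup\cK$. If the restricted problem has no global minimizer with $\nu>0$, then $\cE(\cK)$ cannot occur. Otherwise choose one such minimizer, and let $\M$ be the gradient there. We have $\tr\M=0$ because $\nu>0$, and $\M\neq\mathbf{0}$ by regularity.

On $\cE(\cK)$, the restricted and full problems have the same minimum value. The chosen point then minimizes the full problem too, so (\ref{kkt}) gives $\x_j^T\M\x_j\geq0$ for the other $m-N$ columns. These columns are independent of each other and of the conditioning. Lemma \ref{lem:quad} now proves (\ref{subset}).

On $\cE_t$, at least $\binom{m-t}{N-t}$ of the $\binom mN$ events $\cE(\cK)$ occur. Markov's inequality gives
\[
\PP(\cE_t)\leq\frac{\binom mt}{\binom Nt}(1-\rho)^{m-N}
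=\frac{\mathrm{bin}(t;m,\rho)}{\mathrm{bin}(t;N,\rho)} .
\]
Since $t<(N+1)\rho<t+1$, the integer $t$ is a mode of $\mathrm{bin}(\cdot\,;N,\rho)$. The denominator is therefore at least $1/(N+1)$, and (\ref{main}) follows.

For part 1) of the corollary, take $t=\lfloor(\rho-\epsilon)m\rfloor$. Hoeffding's inequality gives $\mathrm{bin}(t;m,\rho)\leq e^{-2\epsilon^2m}$. For part 2), note that $\hat{\cS}=\cS$ forces $\nu>0$, and take $t=0$. The statement about designs follows from Fatou's lemma, applied to $\PP(\hat{\cS}=\cS\,|\,\X)$ along a sequence $\sigma\to0$. Part 3) follows from part 1) and part 2) of Lemma \ref{lem:known}.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:exact}}
\begin{proof}
For a set $\cK$ of false indices, ``problem $\cK$'' means (\ref{sqrt}) restricted to the columns in $\cS\cup\cK$. Let $\cJ$ be a set of $t<n-k_0$ false indices. Almost surely, $[\y,\X_{\cS\cup\cJ}]$ has full column rank. Problem $\cJ$ is then strictly convex, and its minimizer $\bb^{\cJ}$ has a nonzero residual. Let $\uu^{\cJ}$ be that residual scaled to unit norm. Let $F_t$ be the probability that $b_j^{\cJ}\neq0$ for all $j\in\cJ$. It depends on $\cJ$ only through $t$, and $F_0=1$.

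Let $\cK\supseteq\cJ$. By convexity, $\bb^{\cJ}$ minimizes problem $\cK$ iff
\begin{equation}\label{dual}
|\x_j^T\uu^{\cJ}|\leq\lambda\|\x_j\|\quad\text{for all }j\in\cK\setminus\cJ .
\end{equation}
The unit vector $\uu^{\cJ}$ is independent of these columns. Given $\y$ and $\X_{\cS\cup\cJ}$, the event (\ref{dual}) thus has probability $(1-q)^{|\cK|-t}$. Equality in (\ref{dual}) has probability zero.

When (\ref{dual}) holds strictly, $\bb^{\cJ}$ is the only minimizer of problem $\cK$. Indeed, the objective at any $\bb$ is at least
\[
\y^T\uu^{\cJ}+\sum_{j\in\cS\cup\cK}\big(\lambda\|\x_j\||b_j|-b_j\x_j^T\uu^{\cJ}\big).
\]
Each summand is nonnegative, by (\ref{dual}) and the optimality conditions of problem $\cJ$. The same conditions show that the objective at $\bb^{\cJ}$ equals $\y^T\uu^{\cJ}$. Any minimizer must therefore vanish on $\cK\setminus\cJ$, and so it equals $\bb^{\cJ}$.

Let $\mathcal{A}(\cK,\cJ)$ be the event that problem $\cK$ has a minimizer whose set of false indices is exactly $\cJ$. Such a minimizer must be $\bb^{\cJ}$. Hence
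\begin{equation}\label{cell}
\PP(\mathcal{A}(\cK,\cJ))=F_t(1-q)^{|\cK|-t}.
\end{equation}
By uniqueness, these events are almost surely disjoint as $\cJ$ ranges over the subsets of $\cK$ of size less than $n-k_0$. If $|\cK|=N<n-k_0$, they also exhaust the sample space, so
\[
\sum_{t=0}^N\binom NtF_t(1-q)^{N-t}=1,\qquad0\leq N<n-k_0 .
\]
This triangular system has the unique solution $F_t=q^t$. Finally, let $\cK$ contain all $m$ false indices and sum (\ref{cell}) over the sets $\cJ$ of size $t$. This gives (\ref{exact}).
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{thm:stat}}
Rescale the columns to be standard Gaussian, and put $\mu=\PP(g^2\geq10)/2$. The next lemma is a form of the small ball method, as applied to rank one measurements in \cite{kueng}.

\begin{lemma}\label{lem:ball}
Fix a symmetric matrix $\M_0$ and a subspace $W$ of dimension $d$. Let $\cM$ be a set of matrices $\M_0+\mathbf{A}$, where each $\mathbf{A}$ is symmetric, has range in $W$, and has nuclear norm at most $2$. Suppose that $\PP(\x_1^T\M\x_1\leq-1)\geq\mu$ for all $\M\in\cM$. There is an absolute constant $c_1$ such that, for $N\geq c_1d$,
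\[
\PP\big(\exists\,\M\in\cM:\ \x_j^T\M\x_j\geq0\ \ \forall j\leq N\big)\leq e^{-\mu^2N/2}.
\]
\end{lemma}
\begin{proof}
Let $\psi(s)=\min(1,\max(-s,0))$ and
\[
Z=\sup_{\M\in\cM}\frac1N\sum_{j\leq N}\big[\EE\psi(\x_j^T\M\x_j)-\psi(\x_j^T\M\x_j)\big].
\]
The event in question implies $Z\geq\mu$. Let $\xi_j$ be independent random signs, and let $\z_j\in\RR^d$ be the coordinates of the projection of $\x_j$ onto $W$. The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Symmetrization and contraction \cite[Ch. 11]{blm} give
\[
\EE Z\leq\frac2N\EE\sup_{\M}\sum_j\xi_j\x_j^T\M\x_j\leq\frac4N\EE\Big\|\sum_j\xi_j\z_j\z_j^T\Big\| ,
\]
because the term containing $\M_0$ has mean zero. Split the last sum according to the signs. The sample covariance bound $\EE\|\sum_{j\leq l}(\z_j\z_j^T-\I)\|=O(\sqrt{dl}+d)$ \cite[Thm. 4.7.1]{vershynin} and $\EE|\sum_j\xi_j|\leq\sqrt N$ give $\EE Z=O(\sqrt{d/N})$ for $N\geq d$. Choose $c_1$ so that $\EE Z\leq\mu/2$. Changing one column changes $Z$ by at most $1/N$. The bounded differences inequality then gives $\PP(Z\geq\mu)\leq e^{-\mu^2N/2}$.
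\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
1). Take $c\leq1/4$. Then $1\leq k_0\leq cn$ implies $n\geq4$. Fix a set $\cJ$ of at most $cn$ false indices, and condition on $\y$ and $\X_{\cS\cup\cJ}$. Their span $W$ has dimension at most $3cn$. There remain $N\geq p/2$ independent columns.

Suppose that a stationary point has $\hat{\cS}\subseteq\cS\cup\cJ$, so that $|\hat{\cS}|\leq n/2$. By (\ref{flat}), there is a unit vector $\uu\in W$ such that $\M=(2/n)\I-\uu\uu^T$ satisfies $\x_j^T\M\x_j\geq0$ for all $j$. For a fixed $\uu$ and a remaining column, this form is distributed as $(2/n)\chi^2_{n-1}-(1-2/n)g^2$, with independent terms. It is at most $-1$ if $g^2\geq10$ and $\chi^2_{n-1}\leq2n$. By Markov's inequality, this has probability at least $\mu$.

Lemma \ref{lem:ball} applies once $6cc_1\leq1$. There are at most $(e/c)^{cp}$ sets $\cJ$. The total failure probability is at most $(e/c)^{cp}e^{-\mu^2p/4}$, which is below $e^{-cp}$ for small $c$.

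2). At a stationary point with $\nu>0$, the gradient is nonzero, has trace zero, and has at most one negative eigenvalue. It is thus a positive multiple of a member of the set $\cM$ of trace zero symmetric matrices with exactly one negative eigenvalue, equal to $-1$. This set does not depend on $\y$, and its members have nuclear norm $2$. For $\M\in\cM$, the form $\x_1^T\M\x_1$ is distributed as $Q-g^2$, where $Q\geq0$ has mean one and is independent of $g$. It is at most $-1$ if $g^2\geq10$ and $Q\leq9$, which has probability at least $\mu$. Apply Lemma \ref{lem:ball} with $\M_0=\mathbf{0}$, $W=\RR^n$ and $N=p$, and take $c'=c_1$.
\end{proof}

\section*{Appendix F: Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Write $\w=\sigma\z$ and fix a column $\x_j\notin\col(\X_{\cS})$. In part 2), any false index will do. The variable
\[
U=\frac{(\x_j^T\Pj^\perp\z)^2}{\|\Pj^\perp\x_j\|^2\,\|\Pj^\perp\z\|^2}
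\]
does not depend on $\sigma$ and is distributed as $B_{n-k_0}$.

1). Fix $\z$ with $\Pj^\perp\z\neq\mathbf{0}$. Suppose that, along some sequence $\sigma\to0$, there are global minimizers with $\hat{\cS}=\cS$. We show that $U\leq1/(n-k_0)$. Fatou's lemma then gives (\ref{floor}).

Put $\GG=\X_{\cS}^T\X_{\cS}$, $\bb=\GG^{-1}\X_{\cS}^T\y$, $\rr=\sigma\Pj^\perp\z$ and $\K=\diag(\ga_{\cS})+\nu\GG^{-1}$. For $\ga$ supported on $\cS$, we have $\CC=\X_{\cS}\K\X_{\cS}^T+\nu\Pj^\perp$. Hence $D_{SBL}-(n-k_0)\log\sigma^2-\log\det\GG$ equals
\begin{equation}\label{split}
(n-k_0)\log\frac{\nu}{\sigma^2}+\frac{\sigma^2}{\nu}\|\Pj^\perp\z\|^2+\log\det\K+\bb^T\K^{-1}\bb .
\end{equation}
The choice $\ga_{\cS}=\mathbf{1}$, $\nu=\sigma^2$ keeps (\ref{split}) bounded, so (\ref{split}) is bounded above at the minimizers.

The matrix $\K$ lies between two fixed positive multiples of $\diag(\gamma_i+\nu)_{i\in\cS}$. Also $\bb\to\be_{\cS}$, which has no zero entry. For small $\sigma$, the last two terms of (\ref{split}) are therefore at least
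\[
\sum_{i\in\cS}\Big[\log(\gamma_i+\nu)+\frac{c_2}{\gamma_i+\nu}\Big]-c_3,
\]
with constants $c_2,c_3>0$. For $a,a'>0$, the function $a\log x+a'/x$ is bounded below and tends to infinity at both ends of $(0,\infty)$. It follows that $\nu/\sigma^2$ and every $\gamma_i+\nu$, $i\in\cS$, stay in a compact subset of $(0,\infty)$. Consequently $\CC^{-1}=\Pj^\perp/\nu+O(1)$ and $\al=\rr/\nu+O(1)$, so that
\[
\nu\M=\Pj^\perp-\rr\rr^T/\nu+O(\sigma).
\]
The equation $\tr\M=0$ gives $\|\rr\|^2/\nu\to n-k_0$. The inequality $\x_j^T\M\x_j\geq0$ then gives $(n-k_0)U\leq1$ in the limit.

For equality, let $\X_{\cS}$ consist of the first $k_0$ coordinate vectors, and let every other column equal the next coordinate vector. Then $\CC=\diag(v_1,\dots,v_{k_0+1},\nu,\dots,\nu)$ with $v_i\geq\nu$. In the variables $\log v_i$ and $\log\nu$, the criterion is almost surely strictly convex and the constraints are linear. Consider the point
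\[
v_i=y_i^2\ \ (i\leq k_0),\qquad v_{k_0+1}=\nu=\|\rr\|^2/(n-k_0).
\]
For small $\sigma$ it is feasible and has support $\cS$. It satisfies the optimality conditions if $y_{k_0+1}^2\leq\nu$, that is, if $U\leq1/(n-k_0)$. Thus $PE\to\rho_{n-k_0}$.

2). Write $\delta=\delta_{k_0+1}$ and $\Pj\x_j=\X_{\cS}\vv$. The Gram matrix of $[\X_{\cS},\x_j]$ differs from $\I$ by at most $\delta$ in norm. It maps $(-\vv,1)$ to a vector whose first $k_0$ entries vanish. Hence $\|\vv\|^2\leq\delta^2(1+\|\vv\|^2)$. This gives $\|\vv\|^2<1/k_0$, and so $\|\vv\|_1<1$. Also $\|\Pj^\perp\x_j\|^2=\|\x_j-\X_{\cS}\vv\|^2\geq1-\delta$.

Suppose that a stationary point has $\hat{\cS}=\cS$, and take $\uu$ from Lemma \ref{lem:known}. By (\ref{flat}),
\begin{gather*}
\|\Pj\uu\|^2\leq\frac{\|\X_{\cS}^T\uu\|^2}{1-\delta}\leq\frac{k_0}{(1-\delta)(n-k_0)},\\
|\x_j^T\Pj^\perp\uu|=|\x_j^T\uu-\vv^T\X_{\cS}^T\uu|\leq\frac{2}{\sqrt{n-k_0}} .
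\end{gather*}
The vector $\Pj^\perp\uu$ is a multiple of $\Pj^\perp\z$. Therefore
\[
\frac4{n-k_0}\geq U\,\|\Pj^\perp\x_j\|^2\|\Pj^\perp\uu\|^2\geq\frac{UR}{n-k_0}.
\]
So no stationary point has support $\cS$ when $U>4/R$.
\end{proof}

\section*{Appendix G: Proof of Theorem \ref{thm:tight}}
\begin{proof}
Suppose that a local minimizer of $D_{SBL}$ has $\nu>0$. Replacing each $\gamma_j$ by $\gamma_j+\epsilon c_j$ and $\nu$ by $\nu-\epsilon$ leaves $\CC$ unchanged. For small $\epsilon>0$, this gives a local minimizer with every $\gamma_j>0$.

Choose $n$ linearly independent columns and one further column. The $n+1$ matrices $\x_j\x_j^T$ are linearly independent. Indeed, the rank of a combination of the first $n$ equals its number of nonzero coefficients, and no two columns are parallel. Some combination $\De\neq\mathbf{0}$ of the $n+1$ matrices therefore satisfies $\De\al=\mathbf{0}$. The matrix $\CC+s\De$ is feasible for small $s$ of either sign. Along this line the quadratic term is constant, while $\log\det$ is strictly concave. This contradicts local minimality.

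For SPICE, a stationary point with $\nu=0$ has $|\hat{\cS}|\geq n$. If $\nu>0$, then $\sum_jc_j\x_j^T\M\x_j=\tr\M=0$, so every inequality in (\ref{kkt}) is an equality. The vector $\uu=\al/\|\al\|$ then satisfies $|\x_j^T\uu|=\|\x_j\|/\sqrt n$ for all $j$. Since $\X$ has rank $n$, this confines $\uu$ to a finite set that does not depend on $\y$. Moreover, $\y=\CC\al\in\col([\uu,\X_{\hat{\cS}}])$. If $|\hat{\cS}|\leq n-2$, then $\y$ lies in one of finitely many fixed proper subspaces, which has probability zero.
\end{proof}

\end{document}
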